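# How far a pilot can see: sharp limits on predicting the discriminability of averaged i.i.d. replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** To design an experiment, one must predict the quality of measurements that have not yet been taken. The Spearman–Brown formula does this for the intraclass correlation. We determine how far such a prediction can reach for discriminability. A pilot has $n$ items with $s$ replicates each. Replicates are i.i.d. given the item, with an arbitrary item-specific law, and the planned measurement averages $t$ of them. Let $\Lambda=\min(s,\log n)$. To any fixed accuracy, Euclidean discriminability can be predicted for $t$ up to a constant multiple of $s\sqrt\Lambda$, in every dimension and without moment assumptions. For scalar data the range extends to order $s\Lambda$. The same guarantees hold for fingerprinting and nearest-neighbor error in studies with a fixed number of items. For discriminability both orders are optimal, the first in high dimension: beyond them, a pilot can fail to distinguish near-chance from near-perfect performance. Under the maximum norm in high dimension, even $t=s$ is out of reach. The main tool is that the sign of any second-order U-statistic of $m$ i.i.d. observations has a bounded approximation of degree $O(m^{2/3})$ that does not depend on their law.

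## 1 Introduction

Every study must decide how much to measure: how long to scan a participant, how deeply to sequence a sample, how many trials to run. The decision precedes the data, so it rests on a prediction. In 1910, Spearman [1] and Brown [2] showed that if one replicate has intraclass correlation (`ICC`) $\rho$, then an average of $t$ replicates has `ICC` $t\rho/(1+(t-1)\rho)$. Generalizability theory [3] built its decision studies on this idea, and neuroimaging uses it to choose scan lengths [4].

Bridgeford et al. [5] argue that experiments intended for many future questions should be designed to maximize *discriminability* (`Discr`). This is the probability that a measurement lies closer to a second measurement of the same item than to a measurement of another item. It applies in any dimension and requires no model. They also suggest cutting a single scan into windows when no retest is available.

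Both proposals require extrapolation. With $s$ replicates per item, one can compute `Discr` directly for averages of at most $s/2$ replicates. That excludes every longer design, including the full scan that was just cut up. Gaussian models allow one to go further [6, 7], but they give up the generality for which `Discr` was introduced. To our knowledge, no distribution-free extrapolation guarantee has been available. Appendix A discusses related work.

We show that, for averages of conditionally i.i.d. replicates, **a pilot can predict the Euclidean discriminability of measurements far longer than any it contains, up to a horizon whose order can be determined for scalar and for high-dimensional data**. With enough items, that horizon is $s^2$ for scalars and $s^{3/2}$ in high dimension.

This paper makes four contributions:

1. It constructs predictors of `Discr`, and of other criteria based on a fixed number of distance comparisons, whose guarantees depend on neither the noise law nor the dimension.
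2. It proves matching impossibility results for `Discr`, jointly in $n$ and $s$, for scalar and high-dimensional data.
3. It shows that the choice of distance matters: the high-dimensional maximum norm does not permit even a split-half correction.
4. It determines the order of the degree needed to approximate signs of first- and second-order U-statistics uniformly over all i.i.d. laws.

## 2 Methods

**2.1 Replicates, measurements and pilots.** A *population* is a distribution of items $\theta$. Each item has a label and a Borel law $P_\theta$ on $\mathbb R^d$. Given the item, its *replicates* are i.i.d. from $P_\theta$. Nothing else is assumed about $P_\theta$. A replicate might be the indicator vector of a sequencing read, or any feature vector computed from one trial.

A *measurement of length $t$* is the average of $t$ replicates. Let $x,x'$ be two such measurements of a random item, formed from separate replicates. Let $x''$ be a measurement of an independent item. The discriminability is

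$$D_t=\mathbb P(\|x-x'\|<\|x-x''\|)+\tfrac12\,\mathbb P(\|x-x'\|=\|x-x''\|).$$

The norm is Euclidean unless stated otherwise. If all items have the same law, then $D_t=1/2$.

A *pilot* records the labels of $n\ge3$ independent items and $s\ge2$ replicates of each. Throughout,

$$\Lambda=\min(s,\log n).$$

**2.2 Design criteria.** An investigator may want to predict downstream performance as well as reliability. One definition covers both.

**Definition 1 (Criterion).** *Draw $M$ independent items and measure each twice at length $t$. Fix $M$ polynomials of degree at most $k$ in the coordinates of these measurements. Let $\psi$ be a measurable $[0,1]$-valued function of the labels and of the signs, in $\{-1,0,1\}$, of the polynomials. Then $\Psi_t=\mathbb E\psi$ is a criterion of order $k$ and size $M$.*

A comparison of two Euclidean distances is the sign of a quadratic polynomial. Hence $D_t$ has order 2. So do the fingerprint index, the power of the `Discr` permutation test, and the generalization error of a nearest-neighbor rule, with size depending only on the number of items in the study. For scalar data all of these have order 1, because a difference of squares factors. The error of a fixed linear classifier has order 1 in every dimension.

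**2.3 Degree.** A function of $(z_1,\dots,z_m)$ has *degree at most $T$* if it is a finite sum of bounded measurable functions that each depend on at most $T$ coordinates. Its expectation under an i.i.d. law has an unbiased estimator from $T$ observations [8], however large $m$ is.

## 3 Results

**3.1 Prediction is possible within the horizon.**

**Theorem 1.** *For every $\varepsilon>0$ and $M$ there is $c>0$ with the following property. Let $k\in\{1,2\}$, $n\ge M$, and*

$$t\le c\,s\,\Lambda^{1/k}.$$

*For every dimension $d$ and every criterion of order $k$ and size $M$, there is a function $\widehat\Psi_t$ of the pilot such that, for every population as in Section 2.1,*

$$\mathbb P\big(|\widehat\Psi_t-\Psi_t|>\varepsilon\big)\le2e^{-c\sqrt n}.$$

The proof is in Appendix D. The predictor is a signed combination of bootstrap expectations, and it uses labels only if the criterion does.

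**Corollary 1.** *(i) Consider $J$ designs. Each applies a fixed measurable map into a Euclidean space to every replicate, and averages at most $cs\sqrt\Lambda$ of the results, where $c=c(\varepsilon)$. With probability at least $1-2Je^{-c\sqrt n}$, the design with the largest predicted `Discr` is within $2\varepsilon$ of the best.*

*(ii) If $n,s\to\infty$ and $t=o(s\sqrt\Lambda)$, then $D_t$ can be estimated consistently, uniformly over populations and dimensions.*

Part (i) is a union bound, and part (ii) follows by letting $\varepsilon$ decrease slowly. Part (ii) includes $t=s$. Thus one session per item, made of many conditionally i.i.d. replicates, suffices to estimate the test–retest discriminability of the whole session.

**3.2 Prediction is impossible beyond the horizon.**

**Theorem 2.** *For every $\varepsilon>0$ there is $C$ such that, in each case below, there are two populations whose pilots are within total variation distance $\varepsilon$, although one has $D_t\le\frac12+\varepsilon$ and the other has $D_t\ge1-\varepsilon$.*

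*(a) $d\ge1$ and $t\ge Cs\Lambda$.*

*(b) $d\ge Cs^2\Lambda$ and $t\ge Cs\sqrt\Lambda$.*

*(c) The norm is the maximum norm, $t\ge s$, and $d$ is large enough in terms of $n,s,t,\varepsilon$.*

*In (a) and (b), if $\log n\ge s$, the two pilots can be given exactly the same law.*

The proof is in Appendix E. Together, the two theorems give the order of the largest $t$ at which $D_t$ can be predicted to a small fixed accuracy:

| Data | $n$ items | Unlimited items |
|---|---|---|
| Scalar | $s\min(s,\log n)$ | $s^2$ |
| Euclidean norm, unrestricted dimension | $s\sqrt{\min(s,\log n)}$ | $s^{3/2}$ |

The populations in (b) are mixtures of Dirichlet–multinomial laws, a standard model for sequencing counts. They suggest why the square root appears. In a sparse count table, items are recognized through coincidences between reads, and the number of coincidences grows as the square of the depth.

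**3.3 Signs of U-statistics have low degree.** Theorem 1 rests on a general statement about i.i.d. samples.

**Theorem 3.** *For every $\varepsilon>0$ there is $C$ with the following property. Let $h$ be a symmetric measurable real function on $\mathcal Z^2$, let $m\ge2$, and put*

$$q(z)=\sum_{j<l}h(z_j,z_l),\qquad z\in\mathcal Z^m.$$

*There are nonnegative functions $p_{-1},p_0,p_1$, summing to one and of degree at most $Cm^{2/3}$, such that*

$$\mathbb E\,p_{\operatorname{sgn}q(Z)}(Z)\ge1-\varepsilon$$

*whenever $Z_1,\dots,Z_m$ are i.i.d., whatever their law. If $h(z,z')=\phi(z)+\phi(z')$, then degree $Cm^{1/2}$ suffices.*

The proof occupies Appendices B–D. The statistic may be degenerate, heavy-tailed, or exactly zero with positive probability. Neither exponent can be lowered, since the proof of Theorem 1 would then contradict Theorem 2.

## 4 Discussion

The Spearman–Brown formula has no horizon because, when variances are finite, `ICC` depends on two moments that two replicates already identify. `Discr` responds to the whole distribution, and the horizon measures the cost of that sensitivity.

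The horizon also shows how the two sizes of a pilot trade off. Replicates extend it at least linearly. Items extend it only through $\log n$, and they stop improving its order once $\log n$ reaches $s$.

**Limitations.** Replicates must be conditionally i.i.d., so autocorrelation and session effects are not covered. Processing before averaging is arbitrary, but general nonlinear processing after averaging is not covered. For intermediate dimensions, $2\le d\ll s^2\Lambda$, we only place the horizon between the orders $s\sqrt\Lambda$ and $s\Lambda$. Our constants deteriorate with the accuracy and with the size of the criterion. They are not optimized, and we make no claim that the predictor is practical at current sample sizes.

**Conclusion.** For averaged i.i.d. replicates, Euclidean discriminability can be optimized over designs that have never been run, without a noise model. Beyond the horizon, any guarantee needs an additional assumption.

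## Appendix A. Related Results and Methods.

**A.1 Extrapolation.** In the univariate Gaussian model, `Discr` is a function of `ICC` [6], so Spearman–Brown applies. A Gaussian law for prediction ceilings under repetition appears in [7]. Logarithmic horizons are known for unseen species [9].

The closest statistical results concern binary replicates. There, the distribution of item means can be learned to Wasserstein accuracy $1/s$ or $1/\sqrt{s\log n}$, depending on the regime [10, 11]. See [12] for unequal replication. Theorem 2(a) is this known resolution limit, expressed through `Discr`. Those results concern scalar means on a fixed scale, whereas Theorem 1 has no fixed scale or dimension.

**A.2 Low-degree approximation.** Quantum query algorithms yield bounded functions of low degree [13]. The exponent $2/3$ is that of element distinctness [14, 15], the case $h(z,z')=1\{z=z'\}$, which also suggested Theorem 2(b). The exponent $1/2$ is known for the majority of uniform bits [16]. Theorem 3 treats all kernels and all laws. We use no quantum computation, in the spirit of [17]. Another statistical use of quantum arguments appears in [18].

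Several ingredients are borrowed. Lemma 1 combines the phases of Kothari and O'Donnell [19] with the walks of [14, 20]. Lemma 2 combines Szegedy's detection argument [20] with Chan's recursion [21]. Lemma 3 uses exponential sketching [22]. Lemma 4 is a variant of the regularity lemma of [23]. Lemma 6 is a standard duality argument (compare [24]), and Theorem 2(c) uses Shamir's secret sharing [25].

## Appendix B. Procedures of Low Degree.

A *procedure* acts on an unknown $z\in\mathcal Z^m$. It may:

- draw independent random numbers, at no cost;
- read a coordinate, at cost 1;
- toss a coin whose success probability is a $[0,1]$-valued function of $z$ of degree at most $T$, at cost $T\ge1$.

Each action may depend measurably on everything observed earlier.

If the total cost never exceeds $T$, then the probability of each output has degree at most $T$. To see this, fix the random numbers. The probability of a given sequence of indices read, coin costs and outcomes is a product of indicators and coin probabilities. Each term of its expansion involves at most $T$ coordinates. Averaging over the random numbers preserves degree, because degree at most $T$ is equivalent to the vanishing of all mixed differences in $T+1$ distinct coordinates. Inclusion–exclusion about a base point proves this equivalence and supplies bounded measurable terms.

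Our coins come from the following construction. For $V\subseteq[m]$, a *window* is a tuple $I\in V^r$. A function of $I$ is *local* if it depends on $z$ only through $z_{I_1},\dots,z_{I_r}$ and the coordinates already read. Give $V^r\times[r]$ the uniform probability. On functions of $(I,a)$, let $\Pi_1$ average over $a$, and let $\Pi_2$ average over the entry $I_a$. Both are orthogonal projections.

Suppose $W$ is a product of copies of $\Pi_1$, multiplications by bounded local functions, and at most $j$ copies of $\Pi_2$. Then

$$\deg\langle1,W1\rangle\le r+j.\tag{1}$$

Indeed, this inner product is an average over sequences of windows, in which each $\Pi_2$ introduces at most one new index.

In Lemmas 1–5, $0<\delta<1/2$. Constants may depend on $\delta$ and $L$ only.

**Lemma 1 (Sign of a mean).** *Let $f$ be a real local function, let $\mu=\mathbb E_If$, and let $K\ge1$. There is a coin of cost $O(r+K\sqrt r)$ that reports $\operatorname{sgn}\mu$ with probability at least $1-\delta$ whenever $\mathbb E_If^2\le1$ and $|\mu|\ge1/K$.*

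*Proof.* Put $\eta=\sqrt{\delta/(8r)}$ and define the unitary operator

$$U=(2\Pi_2-1)\left(\frac{1+i\eta f}{1-i\eta f}\,\Pi_1-(1-\Pi_1)\right).$$

Let

$$e(I,a)=r\big(\mathbb E[f\mid I_1,\dots,I_a]-\mathbb E[f\mid I_1,\dots,I_{a-1}]\big).$$

Then $\Pi_2e=0$, $\Pi_1(\mu+e)=f$, and $\|\mu+e\|^2=\mu^2+r\operatorname{Var}f\le r$.

Set $v=1-i\eta(\mu+e)$. The right factor of $U$ maps $v$ to its complex conjugate. Consequently $Uv=v+2i\eta\mu$. Let $E_\varphi$ be the spectral projection of $U$ for the eigenvalue $e^{i\varphi}$, where $-\pi<\varphi\le\pi$. Then

$$(e^{i\varphi}-1)E_\varphi v=2i\eta\mu\,E_\varphi1.$$

In particular $E_01=0$, and

$$\sum_{\varphi\ne0}\left|\frac{2i\eta\mu}{e^{i\varphi}-1}-1\right|^2\|E_\varphi1\|^2\le\|v-1\|^2\le\frac\delta8.$$

Take real parts and apply Markov's inequality. Outside a set of spectral mass $\delta/2$, we have $\eta\mu\cot(\varphi/2)\in[1/2,3/2]$. Any such $\varphi$ has the sign of $\mu$ and satisfies $\eta/K\le|\varphi|\le\pi/2$.

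Let $F$ be a Fejér mean of the indicator of the upper half circle. It takes values in $[0,1]$. At order $O(K/\eta)$, it is within $\delta/2$ of the indicator at all these phases. Use $\langle1,F(U)1\rangle$ as the probability of reporting $+1$. This number lies in $[0,1]$ for every $z$, and (1) bounds its degree. ∎

For $k\in\{1,2\}$, call the elements of $V^k$ *cells*. An *array* assigns to each cell a real number determined by the coordinates indexed by that cell and by what has already been observed.

**Lemma 2 (Maximum).** *A procedure of cost $O(m^{k/(k+1)})$ finds a largest entry of an array with probability at least $1-\delta$.*

*Proof.* Break ties by a fixed order. A *box* is a product of $k$ index sets. We first test whether a box with sides at most $m'\ge2$ contains a cell that beats a known incumbent.

Use windows from the union of the sides, with $r=1$ if $k=1$ and $r=\lceil m'^{2/3}\rceil$ if $k=2$. Mark a window if it contains the indices of a better cell of the box. If such a cell exists, the marked fraction is at least $\alpha=c_0(r/m')^k$, for an absolute $0<c_0\le1/2$.

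On functions of $I$, the operator $\mathsf R=\Pi_1\Pi_2\Pi_1$ is the average of $r$ commuting conditional expectations. Hence

$$0\preceq\mathsf R\preceq(1-1/r)\,\mathrm{Id}+(1/r)\,\mathbb E_I.$$

Let $\mathsf P$ multiply by the indicator of unmarked windows. If no window is marked, then $\mathsf{PRP}1=1$. Otherwise the spectrum of $\mathsf{PRP}$ lies in $[0,1-\alpha/r]$.

Squaring and rescaling a Chebyshev polynomial gives $F:[0,1]\to[0,1]$ with $F(1)=1$ and $F\le\delta'$ on $[0,1-\alpha/r]$. Its degree is $O(\sqrt{r/\alpha}\log(1/\delta'))$. By (1), the coin $\langle1,F(\mathsf{PRP})1\rangle$ performs the test with error $\delta'$ and cost $O(m'^{k/(k+1)}\log(1/\delta'))$.

Now fix an integer $B$ with $(1+2\log B)\sqrt{2/B}\le1/2$. To search a box whose sides are at most $B$, read it. Otherwise, split each side into $B$ nearly equal parts and visit the nonempty sub-boxes in random order. Search the first recursively. Search each later one only if the test says that it beats the best cell found so far in this call. Read each cell returned.

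At depth $j\ge1$ there are at most $B^{2j}$ boxes, with sides at most $m(2/B)^j$. Give their tests error $\frac\delta2(2B^2)^{-j}$. The total error is at most $\delta/2$.

With error-free tests, a sub-box is searched only when its maximum is a record in a random order. The expected number of boxes searched at depth $j$ is therefore at most $(1+2\log B)^j$. The expected cost is at most a constant times

$$\sum_{j\ge0}(j+1)(1+2\log B)^j\big(m(2/B)^j\big)^{k/(k+1)}=O(m^{k/(k+1)}).$$

Abort before exceeding $2/\delta$ times this bound on the expected cost. Coupling with the error-free run gives total error at most $\delta$. ∎

**Lemma 3 (Trimming).** *For an array $w$, let $W(S)$ be the sum of $w^2$ over cells with no index in $S$. Given an integer $L\ge1$, a procedure of cost $O(m^{k/(k+1)})$ reads a set $S$ of at most $2L$ indices and returns $\sigma\ge0$ such that, with probability at least $1-\delta$,*

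$$W(S)\le\sigma^2\le C\min_{|S^*|\le L}W(S^*).$$

*Proof.* Given $S$, divide each remaining $w^2$ by a fresh standard exponential variable, and find the maximum using Lemma 2. The maximum has the law of $W(S)/E$, where $E$ is standard exponential. If $W(S)>0$, the winning cell is drawn with probability proportional to $w^2$.

Start from $S=\varnothing$ and do this $L$ times, each time adding the winning cell's indices to $S$. Let $S^*$ attain the minimum. While $W(S)>(3L/\delta)W(S^*)$, the winner avoids $S^*$ with probability at most $\delta/(3L)$. Thus, except with probability $\delta/3$, either $W(S)$ falls to this threshold or all of $S^*$ is removed. In both cases the final set satisfies $W(S)\le(3L/\delta)W(S^*)$.

One more round gives $W(S)/E$. Multiply it by $\log(6/\delta)$ to obtain $\sigma^2$. The conclusion holds if $\delta/6\le E\le\log(6/\delta)$, which fails with probability at most $\delta/3$. Run each search with error $\delta/(3L+3)$. ∎

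## Appendix C. A U-statistic Dominates Its Trimmed Fluctuations.

Lemma 1 needs a mean that is not too small relative to a standard deviation. Large terms can cancel exactly, so this can fail. We show that removing a bounded number of observations repairs it.

Let $R$ be a multilinear polynomial of degree at most two, let $\xi$ be a vector of independent uniform signs, and let $\Gamma$ be standard Gaussian. The *influence* of coordinate $j$ is $\mathbb E(\partial_jR(\xi))^2$. We use three published facts.

- Bonami's inequality [26]: $\mathbb ER(\xi)^4\le81(\mathbb ER(\xi)^2)^2$.
- Invariance [27, Theorem 2.1]: if every influence is at most $\tau\operatorname{Var}R$, then the distribution functions of $R(\xi)$ and $R(\Gamma)$ differ uniformly by $O(\tau^{1/16})$.
- Carbery–Wright [28]: if $R\neq0$, then $\mathbb P(R(\Gamma)^2\le\tau\,\mathbb ER^2)=O(\tau^{1/4})$.

If every influence is at most $\tau\,\mathbb ER^2$, it follows that

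$$\mathbb P\big(R(\xi)^2<\tau\,\mathbb ER^2\big)=O(\tau^{1/32}).\tag{2}$$

When $\operatorname{Var}R\le\sqrt\tau\,\mathbb ER^2$, this is Chebyshev's inequality. Otherwise it follows from the last two facts.

**Lemma 4.** *For every $\delta$ there is $L$ with the following property. Let $Q$ be multilinear of degree at most two. With probability at least $1-\delta$ over $\xi$, some set $S$ with $|S|\le L$ satisfies*

$$\sum_{j\notin S}(\partial_jQ(\xi))^2+\sum_{j,l\notin S}(\partial_j\partial_lQ)^2\le L\,Q(\xi)^2.$$

*Proof.* Choose $\tau$ so that (2) is at most $\delta/3$. Reveal signs one at a time, always choosing a most influential coordinate of the current restriction $R$. Stop when every influence is at most $\tau\,\mathbb ER^2$. Let $N$ be the stopping time.

Revealing a sign removes its influence and preserves every other influence in expectation. Before stopping, each step therefore reduces the expected total influence by at least $\tau$ times the current second moment. The total influence starts at no more than $2\mathbb EQ^2$. Summing over steps gives

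$$\tau\,\mathbb E[Q^2N]\le2\,\mathbb EQ^2.$$

Hence $\mathbb E[Q^2;N\le4/\tau]\ge\mathbb EQ^2/2$. By Cauchy–Schwarz and Bonami, $\mathbb P(N\le4/\tau)\ge1/324$. This is also true when $Q=0$, since then $N=0$. The same argument applies from every intermediate restriction. Thus $N$ is bounded by a constant except with probability $\delta/3$.

Let $S$ be the revealed set and $R$ the final restriction. Given the revealed signs, the left side of the claimed inequality has mean at most $4\mathbb ER^2$. Markov's inequality and (2) finish the proof. ∎

Return to $q=\sum_{j<l}h_{jl}$, where $h_{jl}=h(Z_j,Z_l)$ and the $Z_j$ are i.i.d. Choose distinct reference indices $a,b$ uniformly at random, and let $V_0=[m]\setminus\{a,b\}$. For distinct $j,l\in V_0$, put

$$\alpha_j=\tfrac12(h_{ja}+h_{jb}-h_{ab}),\qquad u_{jl}=h_{jl}-\alpha_j-\alpha_l,\qquad u_{jj}=0,$$

$$\lambda_j=h_{ja}+h_{jb}+(m-3)\alpha_j,\qquad G_j=\lambda_j+\sum_{l\in V_0}u_{jl}.$$

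Direct substitution gives

$$q=h_{ab}+\sum_{j\in V_0}\lambda_j+\frac12\sum_{j,l\in V_0}u_{jl},\qquad G_j=\sum_{l\in[m]\setminus\{j\}}h_{jl}+\alpha_j-\sum_{l\in V_0}\alpha_l.\tag{3}$$

**Lemma 5.** *For every $\delta$ there is an integer $L$, independent of $h$ and of the law of the $Z_j$, such that the following holds for $m\ge L$. With probability at least $1-\delta$, there are a set $S^*$ with $|S^*|\le L$ and a number $\gamma$ for which*

$$\sum_{j,l\in V_0\setminus S^*}u_{jl}^2+\sum_{j\in V_0\setminus S^*}(G_j-\gamma)^2\le Lq^2.\tag{4}$$

*Proof.* For $j\ne l$, define

$$\Delta_j(w)=\sum_{i\ne j}\big(h_{ji}-h(w,Z_i)\big),\qquad \Delta_{jl}(v,w)=h_{jl}-h(v,Z_l)-h(Z_j,w)+h(v,w).$$

Let $Z'$ be an independent copy of $Z$. Generate $(Z,Z')$ by drawing two observations for each index and letting a sign $\xi_j$ decide which is $Z_j$. Given the observations, $q$ is a multilinear quadratic polynomial in $\xi$. Up to sign, its first and second derivatives are $\Delta_j(Z_j')/2$ and $\Delta_{jl}(Z_j',Z_l')/4$.

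By Lemma 4, for some $L_0$ the following event $\mathcal G$ has probability at least $1-\delta/300$: there is a set $S$ with $|S|\le L_0$ and

$$\sum_{j\notin S}\Delta_j(Z_j')^2+\sum_{j,l\notin S,\ j\ne l}\Delta_{jl}(Z_j',Z_l')^2\le L_0q^2.$$

On $\mathcal G$, take $S$ to be the first such set in a fixed order.

We next remove the dependence on $Z'$. Except with probability $\delta/3$, we have $\mathbb P(\mathcal G\mid Z)\ge0.99$. Fix such a $Z$ and let

$$S^*=\{j:\mathbb P(\mathcal G,\ j\in S\mid Z)>0.01\}.$$

Then $|S^*|\le100L_0$. For distinct $j,l\notin S^*$, define nonnegative numbers by

$$\mu_j^2=100\,\mathbb E[\Delta_j(Z_j')^2;\ \mathcal G,\ j\notin S\mid Z],$$

$$\mu_{jl}^2=100\,\mathbb E[\Delta_{jl}(Z_j',Z_l')^2;\ \mathcal G,\ j,l\notin S\mid Z].$$

Set all other $\mu$'s to zero. Then $\mu_{jl}=\mu_{lj}$, and $\sum\mu_j^2+\sum\mu_{jl}^2\le100L_0q^2$.

Let $v,w$ be fresh independent observations. For indices outside $S^*$, each inequality

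$$|\Delta_j(w)|\le\mu_j,\qquad|\Delta_{jl}(v,w)|\le\mu_{jl}$$

fails with probability at most $0.04$. This allows $0.01$ for Markov's inequality, $0.01$ for the failure of $\mathcal G$, and $0.01$ for each index. Hence any six of these inequalities hold together at some $(v,w)$.

Suppose $a,b\notin S^*$. This fails with probability at most $200L_0/m\le\delta/3$ once $L$ is large. For distinct $j,l\in V_0\setminus S^*$, the following identities hold at every $(v,w)$:

$$h_{jl}-h_{jb}-h_{al}+h_{ab}=\Delta_{jl}-\Delta_{jb}-\Delta_{al}+\Delta_{ab},$$

$$G_j-G_l=\Delta_j-\Delta_l+\tfrac12(\Delta_{ja}+\Delta_{jb}-\Delta_{la}-\Delta_{lb}).$$

The second uses (3). Averaging the left side of the first over the two orders of $a,b$ gives $u_{jl}$. With $\nu_j=(\mu_{ja}+\mu_{jb})/2$, we conclude that

$$|u_{jl}|\le\mu_{jl}+\nu_j+\nu_l+\mu_{ab},\qquad|G_j-G_l|\le(\mu_j+\nu_j)+(\mu_l+\nu_l).$$

Take $\gamma=G_l$, where $l$ minimizes $\mu_l+\nu_l$ over $V_0\setminus S^*$. The left side of (4) is then at most an absolute constant times

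$$\sum\mu_j^2+\sum\mu_{jl}^2+m\sum\nu_j^2+m^2\mu_{ab}^2.$$

Over the choice of $a,b$, the last two terms have total mean at most $3\sum\mu_{jl}^2$. Markov's inequality, with failure probability $\delta/3$, gives (4). ∎

## Appendix D. Construction of the Predictor.

**D.1 Proof of Theorem 3.** We give a procedure that outputs $\operatorname{sgn}q$. Its output probabilities are the required functions. Let $\delta=\min(\varepsilon,1)/10$, and take $L$ from Lemma 5. If $m$ is bounded in terms of $\varepsilon$, read everything. Otherwise choose and read $a,b$, and assume (4). Put $r=\lceil m^{2/3}\rceil$ and $K=m/r$.

*Step 1: trim the interactions.* Apply Lemma 3 to the array $u_{jl}$ on $V_0^2$. The remaining set $V_1$ and the returned number $\sigma_1$ satisfy

$$\sum_{j,l\in V_1}u_{jl}^2\le\sigma_1^2\le Cq^2.$$

*Step 2: trim the main effects.* Read $r$ independent uniform indices $J_1,\dots,J_r\in V_1$. For $j\in V_1$, define

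$$\widehat G_j=\lambda_j+\sum_{l\in V_0\setminus V_1}u_{jl}+\frac{|V_1|}r\sum_{i=1}^ru_{jJ_i}.$$

This depends only on $Z_j$ and the coordinates already read. Over the choice of the $J_i$ it is unbiased for $G_j$, and the variances sum to at most $K\sigma_1^2$. Except with probability $\delta$,

$$\sum_{j\in V_1}(\widehat G_j-G_j)^2\le K\sigma_1^2/\delta.$$

Together with (4), this gives $\sum_{j\in V_1\setminus S^*}(\widehat G_j-\gamma)^2\le CKq^2$.

Read one more uniform index $e\in V_1$. For large $m$, except with probability $2\delta$, we have $e\notin S^*$ and $m(\widehat G_e-\gamma)^2\le CKq^2$. Apply Lemma 3 to the array $\widehat G_j-\widehat G_e$ on $V_1$. The remaining set $V$ and the returned number $\sigma_2$ satisfy

$$\sigma_2^2\le CKq^2,\qquad\sum_{j\in V}(G_j-\widehat G_e)^2\le2\sigma_2^2+2K\sigma_1^2/\delta.$$

*Step 3: write $q$ as a mean.* Every coordinate outside $V$ has been read. By (3),

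$$q=q_0+\sum_{j\in V}\lambda_j'+\frac12\sum_{j,l\in V}u_{jl},\qquad\lambda_j'=\lambda_j+\sum_{l\in V_0\setminus V}u_{jl},$$

where $q_0$ is known. With $N=|V|$, define a local function on $V^r$ by

$$f(I)=q_0+\frac Nr\sum_i\lambda_{I_i}'+\frac{N^2}{r(r-1)}\sum_{i<i'}u_{I_iI_{i'}}.$$

Then $\mathbb E_If=q$. The first-order part of its Hoeffding decomposition is $\frac Nr\sum_i(G_{I_i}-\bar G)$, where $\bar G$ is the mean of $G$ on $V$. By orthogonality,

$$\operatorname{Var}_If\le\frac Nr\sum_{j\in V}(G_j-\bar G)^2+\frac{N^2}{2r(r-1)}\sum_{j,l\in V}u_{jl}^2\le\sigma^2,$$

where $\sigma^2=2K\sigma_2^2+3K^2\sigma_1^2/\delta$. The number $\sigma$ is known, and $\sigma\le CK|q|$.

*Step 4: find the sign.* Read one uniform window $I$, and put $\rho=|f(I)|+2\sigma/\sqrt\delta$. By Chebyshev's inequality, except with probability $\delta$,

$$(\mathbb E_If^2)^{1/2}\le|q|+\sigma\le\rho\le CK|q|.$$

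In particular, $\rho=0$ exactly when $q=0$. If $\rho=0$, output $0$. Otherwise apply Lemma 1 to $f/\rho$, with $CK$ in place of $K$.

The total failure probability is at most $8\delta\le\varepsilon$. On every input, the cost is $O(m^{2/3}+r+K\sqrt r)=O(m^{2/3})$.

If $h$ is additive, then $u=0$. Omit Step 1 and the indices $J_i$, so that $\widehat G=G$. Step 2 now costs $O(\sqrt m)$ and gives $\sigma_2^2\le Cq^2$. Use $r=1$ and $f(I)=q_0+N\lambda_{I_1}$, whose variance is at most $\sigma^2=m\sigma_2^2$. Step 4 with $K=\sqrt m$ costs $O(\sqrt m)$. ∎

The construction uses only evaluations of $h$. It is therefore jointly measurable in any parameter on which $h$ depends measurably.

**D.2 Proof of Theorem 1.** It suffices to find a statistic $g$ of the pilot data of $M$ items such that

$$|g|\le n^{1/4},\qquad|\mathbb Eg-\Psi_t|\le\varepsilon/2.\tag{5}$$

We then average $g$ over $\lfloor n/M\rfloor$ disjoint groups of items and apply Hoeffding's inequality.

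If $t\le s/2$, take $g=\psi$. Otherwise, requiring $c\le1/16$ ensures $\Lambda\ge8$. Set

$$T=\lfloor\Lambda/8\rfloor,\qquad b=\left\lfloor\frac{s}{2T+2}\right\rfloor,\qquad m=\lfloor t/b\rfloor.$$

Then $T\ge\Lambda/16$ and $s/\Lambda\le b\le s/4$. Hence $2\le m\le c\Lambda^{(k+1)/k}$.

Condition on the $M$ items. For each $i\le t$, stack the $i$th replicates of the $2M$ planned measurements into one vector. These vectors are i.i.d. Let $Z_1,\dots,Z_m$ be their sums over consecutive blocks of length $b$, and let $Z_0$ be the sum of the remaining $t-mb<b$ vectors.

For fixed $Z_0$, each polynomial in the criterion has the form $\sum_{j<l}h(Z_j,Z_l)$: distribute its constant and single-block terms evenly among the pairs. If $k=1$, then $h$ is additive.

Run the $M$ procedures of Theorem 3, each with error $\varepsilon/(2M)$. Let $p\in[0,1]$ be the expected value of $\psi$ at their outputs, as a function of the blocks and labels. Then $|\mathbb Ep-\Psi_t|\le\varepsilon/2$. The degree of $p$ in $Z_1,\dots,Z_m$ is at most $MCm^{k/(k+1)}$, which is at most $T$ when $c$ is small.

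Fix $Z_0$ and the labels. For a probability measure $\nu$, write $\Phi(\nu)=\int p\,d\nu^{\otimes m}$. The degree bound gives a symmetric function $g$ of $T$ arguments with $\Phi(\nu)=\int g\,d\nu^{\otimes T}$ for every $\nu$. The polarization identity gives

$$g(z_1,\dots,z_T)=\frac1{T!}\sum_{\varnothing\ne A\subseteq[T]}(-1)^{T-|A|}\,|A|^T\,\Phi\Big(\frac1{|A|}\sum_{j\in A}\delta_{z_j}\Big).$$

Since $0\le\Phi\le1$, we obtain $|g|\le2^TT^T/T!\le(2e)^T\le n^{1/4}$.

Evaluating $g$ requires $Z_0$ and $T$ blocks. This uses at most $2(T+1)b\le s$ replicates of each item, which the pilot supplies. Given the items and $Z_0$, the expectations of $g$ and $p$ agree. This proves (5). ∎

## Appendix E. Populations That a Pilot Cannot Separate.

**Lemma 6.** *Let $(Q_\beta)_{\beta\in J}$ be a continuous family of laws on a finite set, where $J$ is a compact interval containing $0$. Let $\nu$ be a law on $J$, and let $\kappa\ge0$. Suppose that for every real function $g$ on the set, $G(\beta)=\int g\,dQ_\beta$ satisfies*

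$$\Big|G(0)-\int G\,d\nu\Big|\le\delta\big(\sup_J|G|+\kappa\|g\|_\infty\big).\tag{6}$$

*Then there are priors on $J$, within total variation $\delta$ of the point mass at $0$ and of $\nu$ respectively, whose mixtures of the $Q_\beta$ are within total variation $\delta\kappa$.*

*Proof.* Apply Hahn–Banach to the functional in (6), defined on the pairs $(G,g)$. We obtain signed measures $\rho$ on $J$ and $\chi$ on the finite set, with $\|\rho\|_1\le\delta$, $\|\chi\|_1\le\delta\kappa$, and

$$Q_0-\int Q_\beta\,d\nu=\int Q_\beta\,d\rho+\chi.$$

Add $\rho^-$ to the point mass at $0$, and add $\rho^+$ to $\nu$. Both resulting measures have mass in $[1,1+\delta]$, and their mixtures differ by $\chi$. After normalization, the mixtures are within $2\|\chi\|_1$ in $\ell_1$. ∎

**Proof of Theorem 2.** Assume $\varepsilon<1$ and put $\delta=\varepsilon/3$. Let $\kappa=1/n$ if $\log n<s$, and let $\kappa=0$ otherwise. Put $N=\lceil2\Lambda+\log(4/\delta)\rceil=O(\Lambda)$. All labels are constant.

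In (a) and (b), $Q_\beta$ will be the law of the $s$ replicates of an item with parameter $\beta$. At $\beta=0$ all items have the same law, so $D_t=1/2$. We will find a prior $\nu$ that satisfies (6) and gives $D_t\ge1-\delta$.

Lemma 6 then completes the proof. Changing a prior by $\delta$ in total variation changes $D_t$ by at most $2\delta$, because $D_t$ involves two items. The two pilots are within total variation $n\delta\kappa\le\delta$, and they have the same law if $\kappa=0$.

Below, write $\|g\|_*=\sup_J|G|+\kappa\|g\|_\infty$.

*(a) Scalar data.* Let the replicates be Bernoulli$(1/2+\beta)$, placed on one coordinate axis. Put $R=\sqrt{\Lambda/(2s)}$ and $J=[-R/e,R/e]$. For complex $|\zeta|\le R$,

$$|G(\zeta)|\le\big(|\tfrac12+\zeta|+|\tfrac12-\zeta|\big)^s\|g\|_\infty\le(1+4|\zeta|^2)^{s/2}\|g\|_\infty\le e^\Lambda\|g\|_\infty.$$

If $\log n<s$, let $H$ be the Taylor polynomial of $G$ of degree $N$. By Cauchy's estimate, its error on $J$ is at most $e^{\Lambda-N}\|g\|_\infty$. If $\Lambda=s$, take $H=G$, which has degree at most $s$. In both cases,

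$$\deg H=O(\Lambda),\qquad\sup_J|G-H|\le\tfrac\delta4\|g\|_*.\tag{7}$$

Bernstein's inequality for polynomials gives $|H'|\le C\sqrt{s\Lambda}\,\|g\|_*$ on the middle half of $J$. Hence (6) holds for $\nu$ uniform on $[-\beta_0,\beta_0]$, where $\beta_0=c/\sqrt{s\Lambda}$ and $c$ is small.

Under $\nu$, two item means are within $\eta\beta_0$ of each other with probability at most $\eta$. Each measurement has conditional variance at most $1/(4t)$. Chebyshev's inequality gives $D_t\ge1-\delta$ once $t\beta_0^2$ exceeds a constant.

*(b) Count tables.* For $\beta>0$, give an item a probability vector $P$ drawn from the symmetric Dirichlet law on $d$ categories with parameters $1/(d\beta)$. For $\beta=0$, let $P$ be the uniform vector. A replicate is the indicator vector of a category drawn from $P$. A sequence of $s$ replicates with category counts $m_1,\dots,m_d$ has probability

$$\frac{\prod_{j=1}^d\prod_{i=0}^{m_j-1}(1/d+i\beta)}{A(\beta)},\qquad A(\beta)=\prod_{i=0}^{s-1}(1+i\beta).\tag{8}$$

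The numerators have nonnegative coefficients and sum to $A$. Thus $GA$ is a polynomial of degree at most $s$, and $|(GA)(\zeta)|\le\|g\|_\infty A(|\zeta|)$.

Put $R=\Lambda/(2s^2)$ and $J=[0,R/e]$. Since $sR\le1/2$, for $|\zeta|\le R$ we have

$$A(|\zeta|)\le e^{\Lambda/4},\qquad|1/A(\zeta)|\le e^{\Lambda/2}.$$

If $\log n<s$, Taylor expansion of $G$ gives (7) as before. If $\Lambda=s$, let $F$ be the Taylor polynomial of $1/A$ of degree $N$. Then $|AF-1|\le\delta/4$ on $J$, so $H=(GA)F$ satisfies (7).

Markov's inequality for polynomials gives $|H'|\le Cs^2\Lambda\|g\|_*$ on $J$. Hence (6) holds when $\nu$ is the point mass at $\beta_0=c/(s^2\Lambda)$, with $c$ small.

It remains to bound $D_t$ at $\beta_0$. Suppose $d\ge1/\beta_0$. Write $\omega=\sum_jP_j^2$ and $a=1/d+\beta_0$. Formula (8), for two and for four replicates, gives

$$\mathbb E\omega=\frac a{1+\beta_0},\qquad\mathbb E\omega^2\le\frac{a^2+12a\beta_0^2}{(1+\beta_0)^2}.$$

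By Chebyshev's inequality, $\omega\ge\beta_0/4$ except with probability $48\beta_0$.

Let $X,X',X''$ be the count vectors $tx,tx',tx''$. Since $\|X''\|^2\ge t$,

$$\|X-X''\|^2-\|X-X'\|^2\ge\Xi-2\langle X,X''\rangle,$$

where $\Xi=2\langle X,X'\rangle-(\|X'\|^2-t)$. This is a signed count of coinciding pairs of replicates. Given $P$, disjoint pairs are independent, and $\sum_jP_j^3\le\omega^{3/2}$. Therefore

$$\mathbb E[\Xi\mid P]=(t^2+t)\omega,\qquad\operatorname{Var}(\Xi\mid P)=O\big(t^2\omega+(t^2\omega)^{3/2}\big).$$

Also $\mathbb E\langle X,X''\rangle=t^2/d$. Compare both $\Xi$ and $2\langle X,X''\rangle$ with $t^2\beta_0/8$. For $t^2\beta_0\ge1$, this gives

$$1-D_t\le48\beta_0+O\big((t^2\beta_0)^{-1/2}\big)+\frac{16}{d\beta_0}.$$

The right side is at most $\delta$ if $c$ is small, $t\ge Cs\sqrt\Lambda$ and $d\ge Cs^2\Lambda$, with $C$ large.

*(c) The maximum norm.* Let $\mathbb F$ be a large finite field, and index coordinates by the polynomials over $\mathbb F$ of degree less than $s$. Encode a point of $\mathbb F^2$ by the zero-one vector recording which polynomial graphs contain it. Pad with zeros to reach dimension $d$.

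In the first population, every replicate encodes a uniform point of $\mathbb F^2$, so $D_t=1/2$. In the second, an item is a uniform polynomial $\theta$, and its replicates encode uniform points on its graph. The values of $\theta$ at $s$ distinct arguments are independent and uniform. The two pilots are therefore within total variation $ns^2/|\mathbb F|$.

In the second population, except with probability $(t^2+t)/|\mathbb F|$, two things hold. No argument repeats within $x$ or within $x'$, and no point of $x''$ lies on the graph of $\theta$. The coordinate $\theta$ then equals $1$ in $x$ and $x'$, and equals $0$ in $x''$. Every other coordinate of $x$ and $x'$ lies in $[0,(s-1)/t]$, because distinct polynomials agree at no more than $s-1$ arguments. For $t\ge s$ it follows that

$$\|x-x'\|_\infty<1=\|x-x''\|_\infty.$$

Taking $|\mathbb F|$ large proves (c). ∎
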